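# A Short Proof of Logarithmic Approximability for Reliable Data Dissemination in Duty-Cycled WSNs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Han, Luo, Xiang, Xiao and Huang showed that the minimum expected energy of reliable multicast or broadcast in a duty-cycled Wireless Sensor Network (WSN) can be approximated within $O(\log\Delta\log k)$, where $\Delta$ is the maximum degree and $k$ counts the source and the destinations. In their model the power levels are fixed constants, and links are symmetric, independent, no worse at higher power, and of quality at least a fixed constant. We give a short, self-contained proof of this guarantee in the same model, using a different algorithm: a greedy cover of the destinations followed by one minimum spanning tree computation. The proof treats multicast and broadcast together and needs no auxiliary graph, node-weighted Steiner trees or integral estimates. It recovers the explicit bounds of Han et al. on both the mean and the standard deviation of the energy, and it lowers the ratio to $O(1+\log\min\{\Delta,k\})$.

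## I. INTRODUCTION

A sensor that forwards a packet over lossy links must repeat it until all intended receivers have it. One transmission can serve several neighbors, but only those that are awake, and its success rate depends on the power used. The Energy-efficient Reliable Data Dissemination (ERDD) problem of Han et al. [1] asks for the tree, schedule and power levels that minimize the expected energy under these conditions.

The main result of [1] (Theorems 5 and 6 there) is a polynomial-time $O(\log\Delta\log k)$ approximation, for symmetric independent links with constant power levels and a constant quality threshold. Its proof expands the network into a four-dimensional Time-Reliability-Power (TRP) space and replaces the objective by a surrogate, whose error is controlled by series and integral estimates. It then applies the node-weighted Steiner tree algorithm of Klein and Ravi [2] for multicast, and a separate spider-decomposition argument for broadcast.

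In this paper, we obtain the guarantee under the same assumptions from three observations.

1. The bounds of [1] already contain the ratio of the highest power level to the lowest. That factor pays for running every node at the highest level.
2. Greedy set cover can work with the expected number of transmissions itself. We never need to estimate this expectation in closed form.
3. Links that share a node have comparable quality. Hence the senders chosen by the cover can be joined to the source by ordinary unicast paths.

The standard deviation needs no separate analysis of the algorithm, because it is at most the mean for every feasible solution.

What we reprove is the approximation guarantee, with its constants and running times. The algorithm that attains it is not one of the two in [1], and we make no experimental claims.

Section II discusses earlier work and Section III fixes the model. Section IV gives the algorithm, Section V analyzes it, and Section VI concludes. Complete proofs are in the Appendix, and they rely on no cited approximation result.

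## II. RELATED WORK

**Always-Active Networks with Reliable Links:** Covering the terminals greedily and then connecting the chosen nodes is the method of Guha and Khuller [3] for Steiner connected dominating set. Our algorithm follows that plan. Its two components are analyzed by the classical arguments of Chvátal [4] and of Kou, Markowsky and Berman [5], which we reproduce. Attaching each chosen node to an optimal tree by two edges is also a known step; see, for example, [6, Lemma 2].

**Duty-Cycled Networks with Reliable Links:** The closest earlier algorithm is due to Han, Liu and Luo [7]. For perfect links and one common power level, they apply greedy cover and a Steiner tree algorithm to a time-expanded graph. Their ratio is $24H_{\Delta+1}+8$, where $H_j=1+\frac12+\dots+\frac1j$.

**Networks with Unreliable Links:** The expected number of transmissions needed to reach a set of neighbors is used as a routing metric by Zhao et al. [8], and it underlies the objective of [1]. Our tail inequality (4) is the "new better than used" property from reliability theory. It is classical that this property bounds the standard deviation by the mean [9].

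**Summary:** The individual tools are standard. Our contribution is to show that they suffice for the full ERDD problem, directly on the network graph. We know of no earlier proof of the guarantee other than that of [1].

## III. MODEL AND PROBLEM DEFINITION

We use the model of [1]. Time is periodic, with slot set $\mathcal I$. A node $u\in\mathcal V$ may transmit in any slot, but it receives only in a nonempty set $\mathcal A(u)\subseteq\mathcal I$ of active slots. Power is chosen from a fixed finite set of positive levels, ranging from $\epsilon_{\min}$ to $\epsilon_{\max}$.

A transmission by $u$ at power $l$ reaches an active node $v$ with probability $p_{uv}(l)=p_{vu}(l)$, which is nondecreasing in $l$. Receptions are independent across receivers and transmissions. For a fixed threshold $\Lambda>0$, the usable neighbors of $u$ are $N_u(l)=\{v\ne u: p_{uv}(l)\ge\Lambda\}$.

A session has a source $s$ and a nonempty set of destinations $\mathcal R\subseteq\mathcal V\setminus\{s\}$. Put $k=|\mathcal R|+1$. Broadcast is the case $k=|\mathcal V|$.

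**Definition 1 (VDS):** A *viable data-dissemination solution* $(L,T,S)$ consists of

- a power level $L(u)$ for each node;
- a tree $T$ rooted at $s$ and containing $\mathcal R$, in which all tree neighbors of each node $u$ lie in $N_u(L(u))$;
- sets $S(u,t)$ of children of $u$ that are active in slot $t$, such that every child of $u$ lies in at least one of them.

For $Q\subseteq N_u(l)$, let $\chi_u(l,Q)$ be the number of transmissions that $u$ makes at power $l$ until every node of $Q$ has the packet, with $\chi_u(l,\emptyset)=0$. For $Q\neq\emptyset$ it is a maximum of independent geometric variables, so

$$\mathbb E[\chi_u(l,Q)]=\sum_{n\ge0}f(n),\qquad f(n)=\mathbb P[\chi_u(l,Q)>n]=1-\prod_{v\in Q}\bigl(1-(1-p_{uv}(l))^n\bigr). \tag{1}$$

**Definition 2 (ERDD Problem):** The energy of a VDS is
$$\Psi(L,T,S)=\sum_{u\in T}\sum_{t\in\mathcal I}L(u)\,\chi_u(L(u),S(u,t)).$$
The task is to minimize $\mathbb E[\Psi]$. We assume that a VDS exists, and write $(L^*,T^*,S^*)$ for an optimal one and $\mathrm{OPT}$ for its expected energy.

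Let $G$ be the undirected graph of links usable at power $\epsilon_{\max}$, and let $\Delta$ be its maximum degree. Give the edge $uv$ the length $w(uv)=1/p_{uv}(\epsilon_{\max})$. Our bounds use the parameters

$$\rho=\frac{\epsilon_{\max}}{\epsilon_{\min}},\qquad \kappa=\max_{uv,\,uv'\in G}\frac{w(uv)}{w(uv')},\qquad m=\min\{\Delta,k-1\}.$$

Since $1\le\kappa\le1/\Lambda$, both $\rho$ and $\kappa$ are bounded by constants of the model.

## IV. APPROXIMATION ALGORITHM

### A. Bursts

**Definition 3 (Burst):** A *burst* is a triple $B=(u,t,Q)$, where $Q$ is a nonempty set of neighbors of $u$ in $G$, all active in slot $t$. We call $u$ its *sender* and the members of $Q$ its *receivers*. Its cost is $c(B)=c(u,Q)=\mathbb E[\chi_u(\epsilon_{\max},Q)]$. The cost of a family of bursts is the sum of their costs.

The series (1) is infinite, so the algorithm uses the sum $\hat c(u,Q)$ of its first $M=\lceil\Lambda^{-1}\ln(10\Delta)\rceil$ terms. The following lemma is all the probability we need. Here $\sigma$ denotes standard deviation.

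**Lemma 1:**

(a) The function $c(u,\cdot)$ is monotone and subadditive, and $c(u,\{v\})=w(uv)$.

(b) Every burst satisfies $\frac9{10}c(B)\le\hat c(B)\le c(B)$.

(c) Every VDS satisfies $\sigma(\Psi)\le\mathbb E[\Psi]$.

### B. Solving ERDD for Multicast and Broadcast

**Algorithm 1: Cover and Connect**

1. *Cover.* Start with $U=\mathcal R$ and $\mathcal C=\emptyset$. While $U\ne\emptyset$, choose a burst $(u,t,Q)$ with $Q\subseteq U$ that minimizes $\hat c(u,Q)/|Q|$, add it to $\mathcal C$, and remove $Q$ from $U$.
2. *Connect.* Let $W$ consist of $s$ and the senders of $\mathcal C$. Find a minimum spanning tree on $W$ under shortest-path distance in $(G,w)$, and replace its edges by shortest paths. Let $J$ be a spanning tree of the union of these paths, directed away from $s$. For each arc $(u,v)$ of $J$, form a burst $(u,t,\{v\})$ with any $t\in\mathcal A(v)$.
3. *Output.* Draw an arc from the sender to each receiver of every burst obtained in Steps 1 and 2. Let $T$ be a breadth-first tree from $s$ in this digraph. For each arc $(u,v)$ of $T$, pick one of these bursts $(u,t,Q)$ with $v\in Q$, and put $v$ into $S(u,t)$. Set $L\equiv\epsilon_{\max}$ and return $(L,T,S)$.

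Step 1 does not have to enumerate subsets. For given $u$, $t$ and $|Q|$, it is best to take the eligible receivers with the best links.

**Theorem 1:** Algorithm 1 can be carried out in $O\bigl(k|\mathcal V|\Delta(|\mathcal I|M+\log|\mathcal V|)\bigr)$ arithmetic operations.

With $|\mathcal I|$ and $\Lambda$ constant, as in the time bounds of [1], this is $O(k|\mathcal V|\Delta\log|\mathcal V|)$. The bounds there are $O(k^2|\mathcal V|^2\Delta^2)$ for multicast and $O(|\mathcal V|^3\Delta^3)$ for broadcast.

## V. PERFORMANCE ANALYSIS

### A. From Energy to Transmission Counts

Let $\mathcal O$ be the family of triples $(u,t,S^*(u,t))$ with $S^*(u,t)\ne\emptyset$. Raising the power keeps every link usable and does not increase any term of (1). So these triples are bursts, and since $L^*(u)\ge\epsilon_{\min}$,

$$c(\mathcal O)\le \mathrm{OPT}/\epsilon_{\min}. \tag{2}$$

In the other direction, the algorithm pays at most for the bursts that it forms.

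**Lemma 2:** The output of Algorithm 1 is a VDS, and $\mathbb E[\Psi(L,T,S)]\le\epsilon_{\max}\bigl(c(\mathcal C)+w(J)\bigr)$.

### B. Analyzing Algorithm 1

It remains to compare $c(\mathcal C)$ and $w(J)$ with $c(\mathcal O)$. The first comparison holds because $\mathcal O$ covers the destinations. The second holds because every sender of $\mathcal C$ is within two edges of a non-leaf node of $T^*$.

**Lemma 3:** $c(\mathcal C)\le\frac{10}9H_m\,c(\mathcal O)$.

**Lemma 4:** $w(J)\le2\kappa\,c(\mathcal O)+2(\kappa+1)\,c(\mathcal C)$.

Lemmas 2–4 and (2) bound the mean, and Lemma 1(c) then bounds the standard deviation. This gives the main theorem.

**Theorem 2:** For every feasible multicast or broadcast instance of the model in Section III, Algorithm 1 returns a VDS with

$$\sigma(\Psi)\le\mathbb E[\Psi]\le\rho\,\alpha\cdot\mathrm{OPT},\qquad \alpha=\tfrac{10}9(2\kappa+3)H_m+2\kappa\le8\kappa H_m. \tag{3}$$

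For fixed power levels and fixed $\Lambda$, the ratio is therefore $O(1+\log\min\{\Delta,k\})$.

### C. Recovering the Explicit Constants

The bounds of [1] measure a link by $\gamma_{uv}(l)=1-1/\ln(1-p_{uv}(l))$, with value $1$ for a perfect link. They involve a constant $\lambda\ge1$ formed from these numbers. We use only that
$$\gamma_{uv}(\epsilon_{\max})\le\lambda\,\gamma_{uv'}(\epsilon_{\max})\quad\text{for all edges }uv,\,uv'\text{ of }G.$$
This holds when $\lambda$ is the largest ratio of two $\gamma$-values at a common node. As $\gamma\ge1$, it also holds when $\lambda$ is the largest $\gamma$-value.

The analysis of [1] yields the following ratios to $\mathrm{OPT}$.

| Case | Mean | Standard deviation | Parameter |
|---|---|---|---|
| Multicast | $9.8\eta$ | $13.9\eta$ | $\eta=\rho\lambda(1+\lambda)(\ln\Delta+1)\ln k$ |
| Broadcast | $2.5\mu$ | $3.5\mu$ | $\mu=\rho\lambda(\ln\Delta+1)(2\ln k+1)$ |

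**Corollary 1:** For the output of Algorithm 1, both $\mathbb E[\Psi]$ and $\sigma(\Psi)$ are at most
$$9.8\,\rho(1+\lambda)H_m\ln k\cdot\mathrm{OPT}\le9.8\eta\cdot\mathrm{OPT}.$$
For broadcast, both are also at most $2.5\mu\cdot\mathrm{OPT}$.

Thus all four bounds hold for every $\Delta\geq1$ and $k\geq2$. The corollary is needed only to match constants; the asymptotic result is already Theorem 2.

## VI. CONCLUSION

In the model of [1], greedy covering and a spanning tree suffice to approximate ERDD within a single logarithmic factor. The power range enters the proof only through (2) and Lemma 2, and the spread of link qualities enters the ratio only through Lemma 4. Like those of [1], our bounds depend on both quantities. We have not addressed whether this dependence can be removed.

## APPENDIX

**Proof of Lemma 1:** Part (a) holds because $\chi_u(l,Q)$ is the maximum, over $v\in Q$, of a geometric variable with mean $1/p_{uv}(l)$.

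Now let $X=\chi_u(l,Q)$ with $Q\neq\emptyset$, and let $f$ be as in (1). If $a+b$ transmissions fail to reach all of $Q$, then the first $a$ fail to do so, and so do the last $b$ taken by themselves. These two events are independent. Hence

$$f(a+b)\le f(a)f(b). \tag{4}$$

For (b), take $l=\epsilon_{\max}$. A union bound gives $f(M)\le\Delta(1-\Lambda)^M\le\frac1{10}$. By (4),
$$0\le c-\hat c=\sum_{n\ge0}f(M+n)\le f(M)\,c\le c/10.$$

For (c), sum (4) over all $a,b\ge0$:
$$(\mathbb EX)^2\ge\sum_{n\ge0}(n+1)f(n)=\mathbb E\Bigl[\tfrac{X(X+1)}2\Bigr]\ge\tfrac12\mathbb E[X^2].$$
Thus $\sigma(X)\le\mathbb EX$. The energy $\Psi$ is a nonnegative combination of such variables, so (c) follows from the triangle inequality for $\sigma$. ∎

**Proof of Lemma 2:** Since a VDS exists, every destination lies in the component of $s$ in $G$. Each destination also has an active slot, so Step 1 always has a candidate. The senders it chooses lie in the same component, so Step 2 is well defined.

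The arcs of $J$ lead from $s$ to every sender of $\mathcal C$, and every destination is a receiver in $\mathcal C$. Hence $T$ contains $\mathcal R$. Its edges belong to $G$, so they are usable in both directions at power $\epsilon_{\max}$. Step 3 assigns each child to a slot in which it is active. The output is therefore a VDS.

The set $S(u,t)$ lies in the union of the receiver sets of the chosen bursts with sender $u$ and slot $t$. By Lemma 1(a), its cost is at most the sum of their costs, and the bursts of Step 2 cost $w(J)$ in total. Summing over $u$ and $t$ gives the bound. ∎

**Proof of Lemma 3:** When Step 1 chooses $(u,t,Q)$, give each $v\in Q$ the price $\pi(v)=\hat c(u,Q)/|Q|$. By Lemma 1(b), $\sum_{v\in\mathcal R}\pi(v)\ge\frac9{10}c(\mathcal C)$.

Fix $B=(u,t,Q)\in\mathcal O$. List $Q\cap\mathcal R$ as $v_1,\dots,v_q$ in reverse order of removal from $U$, breaking ties arbitrarily. Note that $q\le m$. At the start of the round that removes $v_j$, all of $v_1,\dots,v_j$ are in $U$. So $(u,t,\{v_1,\dots,v_j\})$ is a candidate in that round, and
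$$\pi(v_j)\le\hat c(u,\{v_1,\dots,v_j\})/j\le c(B)/j.$$
The prices in $Q\cap\mathcal R$ thus total at most $H_m\,c(B)$. Every destination is a receiver of some burst in $\mathcal O$, so summing over $\mathcal O$ gives $\sum_{v\in\mathcal R}\pi(v)\le H_m\,c(\mathcal O)$. ∎

**Proof of Lemma 4:** By Lemma 1(a), each link from the sender of a burst $B$ to one of its receivers has length at most $c(B)$. The definition of $\kappa$ then gives:

$(\ast)$ If $x$ is the sender or a receiver of $B$, every edge of $G$ at $x$ has length at most $\kappa\,c(B)$.

Build a subgraph $K$ of $G$, starting from $s$, as follows.

- For each non-leaf node $x\ne s$ of $T^*$, take the edge from $x$ to its parent. Each such $x$ sends a burst of $\mathcal O$, and different nodes send different bursts. By $(\ast)$, these edges have total length at most $\kappa\,c(\mathcal O)$.
- For each $B=(u,t,Q)\in\mathcal C$, choose $r\in Q\subseteq\mathcal R$. Take the edge $ur$ and the edge from $r$ to its parent in $T^*$. The first has length at most $c(B)$, and by $(\ast)$ the second has length at most $\kappa\,c(B)$.

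The first group joins all non-leaf nodes of $T^*$ to $s$. The second joins every sender of $\mathcal C$ to such a node. So $K$ is connected, contains $W$, and satisfies
$$w(K)\le\kappa\,c(\mathcal O)+(\kappa+1)\,c(\mathcal C).$$

Double the edges of $K$ and follow an Euler tour. Listing $W$ in order of first visit gives a spanning path on $W$ whose length, under shortest-path distance, is at most $2w(K)$. The minimum spanning tree of Step 2 is no longer than this path, and $J$ is no longer than that tree. ∎

**Proof of Theorem 1:** Sort the neighbors of each node once, by decreasing link quality. Each term of (1) is nonincreasing in each link quality. So for given $u$ and $t$, Step 1 need only examine the prefixes of the sorted list of neighbors that are in $U$ and active in slot $t$. Updating the $M$ products in (1) along this list evaluates all prefixes in $O(\Delta M)$ operations.

There are fewer than $k$ rounds, each examining $|\mathcal V||\mathcal I|$ pairs $(u,t)$. As $|W|\le k$, Step 2 needs at most $k$ runs of Dijkstra's algorithm, each costing $O(|\mathcal V|\Delta\log|\mathcal V|)$. The sorting and the remaining operations fit within these bounds. ∎

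**Proof of Corollary 1:** For $0<p<1$, comparing power series term by term gives
$$\frac p{1-p/2}\le-\ln(1-p)\le\frac p{1-p}.$$
Hence $w(uv)\le\gamma_{uv}(\epsilon_{\max})\le w(uv)+\frac12\le\frac32w(uv)$, which is also true for a perfect link. It follows that $\kappa\le\frac32\lambda$, and so
$$\alpha\le\tfrac{10}3(1+\lambda)H_m+3\lambda. \tag{5}$$

The right side of (5) is at most $\frac{19}3(1+\lambda)H_m$, and $\frac{19}3<9.8\ln2\le9.8\ln k$. Together with $H_m\le\ln\Delta+1$ and $\lambda\ge1$, this proves the first claim.

For broadcast, $G$ is connected and $m=\Delta$, so (5) gives $\alpha\le\lambda\bigl(\frac{20}3H_\Delta+3\bigr)$. There are three cases.

- If $k\ge4$, then $\Delta\ge2$ and $H_\Delta\ge\frac32$. Hence $\alpha\le\frac{26}3\lambda(\ln\Delta+1)$, and $\frac{26}3<2.5(2\ln4+1)$.
- If $k=3$, then $\Delta=2$ and $\alpha\le13\lambda<2.5\lambda(\ln2+1)(2\ln3+1)$.
- If $k=2$, the output is one burst along the only edge. By (2), its expected energy is at most $\rho\cdot\mathrm{OPT}\le\mu\cdot\mathrm{OPT}$.

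In each case $\mathbb E[\Psi]\le2.5\mu\cdot\mathrm{OPT}$, and Lemma 1(c) gives the same bound for $\sigma(\Psi)$. ∎
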